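\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\GM}{\mathcal{G}_{\mathcal{X}}}
\newcommand{\Reg}{\mathrm{BLReg}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\PP}{\mathbb{P}}

\title{Online Non-Convex Bilevel Optimization with Linearly Many Gradient Queries: The Optimal Regret--Query Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the local regret of nonconvex--strongly convex online bilevel optimization (OBO) depends on the total number of gradient queries. Jia and Chen obtained regret $O(1+V_T+H_{2,T})$ from $O(T\log T)$ gradients, where $V_T$ is the variation of the hyper-objective and $H_{2,T}$ is the drift of the inner solution. The best known bound in terms of $V_T$, namely $O(1+V_T)$, uses $O(T\log T)$ Hessian-vector products. We give a deterministic, fully first-order algorithm whose regret does not involve $H_{2,T}$. Even under linear inner drift, it attains regret $O(1+V_T\log T)$ with only $O(T)$ gradients. The same run attains $O(1+V_T)$ under an interpolation condition, which holds for unconstrained hyper-objectives with Lipschitz Hessians. With $O(T\log T)$ gradients and no extra condition, the regret is $O(1+V_T/\log T+\min\{V_T,G_T\})$, where $G_T$ is the hypergradient variation. We also prove matching lower bounds for all randomized algorithms. On bounded domains, with $qT$ queries in total, $V_T\le V$ and $G_T\le G$, the minimax regret is
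\[
\Theta\Big(1+\frac{\min\{V,\sqrt{TG}\}}{q}+\min\{\ell V,\ell^2G\}\Big),\qquad \ell=1+\frac1q\log\frac{eT}{\max\{1,\min\{V,G\}\}},
\]
for all $V,G\le T$ and all $q$ above an absolute constant.
\end{abstract}

\section{Introduction}

In online bilevel optimization (OBO), a learner faces a stream of bilevel problems. In round $t\in[T]$ it commits to $x_t\in\X$ and then gains oracle access to the problem
\begin{equation}\tag{P}\label{P}
\min_{x\in\X}F_t(x):=f_t(x,y_t^*(x)),\qquad y_t^*(x)=\operatorname*{argmin}_{y\in\R^{d_2}}g_t(x,y).
\end{equation}
Here $\X\subseteq\R^{d_1}$ is closed and convex, $f_t$ is smooth, and $g_t$ is smooth and strongly convex in $y$. The learner pays the squared norm of the gradient mapping of $F_t$ at $x_t$.

The main theorem of Jia and Chen \cite[Theorem 3.1]{JC} gives regret $O(1+V_T+H_{2,T})$ with $O(T\log T)$ gradient queries. Jia, Wang and Chen \cite{JWC} obtain $O(1+V_T)$ at the same cost using Hessian-vector products (HVPs). Both methods solve the inner problem accurately in every round. Their variants with $O(T)$ queries need the inner problem to change slowly, and give no guarantee once $H_{2,T}$ is linear in $T$. We ask what can be achieved for a given total number of queries when the learner decides in which rounds to spend them.

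\begin{table}[t]
\caption{Total query counts and bilevel local regret when $H_{2,T}=O(T)$. The quantities $V_T,G_T,H_{2,T}$ are defined in Eq.~\eqref{eq:var}. The quantities $E_{2,T}$ and $P_T\ge H_{2,T}$ are further variation measures of $f_t$ and $g_t$.}
\label{tab}
\centering\small
\begin{tabular}{lccc}
\toprule
Algorithm & Gradients & HVPs & Local regret\\
\midrule
FSOBO \cite{JWC} & $O(T)$ & $O(T)$ & $O(1+V_T+H_{2,T}+E_{2,T})$\\
Single-loop F$^2$OBO \cite{JC} & $O(T)$ & None & $O(T^{1/3}(1+V_T)+T^{2/3}P_T)$\\
\textbf{Corollary \ref{cor:main}(a)} & $O(T)$ & None & $O(1+V_T+\min\{V_T\log T,\,G_T\log^2T\})$\\
\textbf{Corollary \ref{cor:main}(b)}, under \eqref{eq:interp} & $O(T)$ & None & $O(1+V_T)$\\
\midrule
F$^2$OBO \cite{JC} & $O(T\log T)$ & None & $O(1+V_T+H_{2,T})$\\
AF$^2$OBO \cite{JC} & $O(T^2)$ & None & $O(\log T+V_T)$\\
AOBO \cite{JWC} & $O(T\log T)$ & $O(T\log T)$ & $O(1+V_T)$\\
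\textbf{Corollary \ref{cor:main}(c)} & $O(T\log T)$ & None & $O(1+V_T/\log T+\min\{V_T,G_T\})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}

We introduce a multi-precision fully first-order online bilevel optimizer (MF$^2$OBO, Algorithm~\ref{alg:main}) and analyze it under the assumptions of \cite{JC}. For each budget parameter $q\ge1$, Theorem~\ref{thm:upper} bounds its regret by the changes of $F_t$ alone. The algorithm needs no knowledge of any variation measure. Table~\ref{tab} lists the consequences. With a constant number of gradients per round on average, the regret is within a logarithm of $1+V_T$, on streams where the earlier linear-cost bounds are vacuous. At the cost of F$^2$OBO or AOBO, our bound is never larger than theirs, and it is of smaller order when $V_T\to\infty$ and $G_T=o(V_T)$.

We then determine the minimax regret up to constant factors (Theorem~\ref{thm:minimax}). The lower bound allows randomization, adaptive allocation of queries, HVPs, and queries to past functions. It shows that the logarithms in our linear-cost bound are necessary. It also shows that the guarantee $O(1+V_T+H_{2,T})$ of \cite{JC} requires $\Omega(T\log T)$ queries.

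\subsection{Related Work}

\textbf{Bilevel Optimization.} Implicit differentiation with warm-started inner solvers is analyzed in \cite{JYL}, following \cite{GW}. Second-order oracles can be avoided through penalties \cite{Kwon,CMZ} or finite differences \cite{YXJ,Huang,YWL}. Our hypergradient subroutine is of the finite-difference kind, and we claim no novelty for that idea. Offline lower bounds appear in \cite{Ji,CJZ}.

\textbf{Online Bilevel Optimization.} Window-averaged regret was studied in \cite{Tar,Lin,Bohne}, and regret without averaging in \cite{Naz,JWC,JC}. The last two papers are closest to ours. The $\Omega(1+V_T)$ lower bound of \cite{JWC} is for a class of span-based methods. It does not depend on the query budget and does not restrict $G_T$.

\textbf{Online Non-Convex Optimization.} Local regret, and the idea of descending repeatedly within a round, are due to Hazan, Singh and Zhang \cite{HSZ}. Hallak, Mertikopoulos and Cevher \cite{HMC} bound it by a gradient variation in the spirit of \cite{Chiang}; see also \cite{Hallak}. Guan, Zhou and Liang \cite{GZL} treat one oracle call per round. In these single-level problems an exact gradient costs one query, whereas in OBO the cost of a hypergradient grows with its precision. Checking for changes on several time scales is an idea from non-stationary bandits \cite{AGO,WL}.

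\textbf{Lower Bound Techniques.} We use independent blocks of rounds as in \cite{BGZ}, and the hard function of Carmon et al.\ \cite{CDHS}. We also use the fact that the unqueried part of a Gaussian matrix remains Gaussian, which underlies the matrix-vector lower bounds of \cite{SER,Sim}.

\section{Preliminaries}

\subsection{Notations and Assumptions}

Norms are Euclidean or operator norms, logarithms are natural, $\log_+=\max\{0,\log\}$, and $T\ge2$. We regard $\nabla^2_{xy}g_t$ as a $d_1\times d_2$ matrix. The assumptions are those of \cite{JC}.

\begin{assumption}\label{a1}
Each $f_t$ is $L_{f,0}$-Lipschitz with an $L_{f,1}$-Lipschitz gradient, and $|F_t|\le M$ on $\X$.
\end{assumption}
\begin{assumption}\label{a2}
Each $g_t$ is $\mu_g$-strongly convex in $y$ and has an $L_{g,1}$-Lipschitz gradient. The maps $\nabla^2_{xy}g_t$ and $\nabla^2_{yy}g_t$ are $L_{g,2}$-Lipschitz.
\end{assumption}

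Put $\kappa_g=L_{g,1}/\mu_g$. Every $F_t$ is $L_F$-smooth for a common constant $L_F$ (Lemma~\ref{lem:basic}). We fix $0<\gamma\le1/(2L_F)$, an initial decision $x_1\in\X$ and an initial inner point $z_1$, and set $h_1=\|z_1-y_1^*(x_1)\|$. Hidden constants depend only on the constants in the assumptions, $\gamma$ and $h_1$.

\subsection{Local Regret and Variation Measures}

Let $\Pi$ be the projection onto $\X$ and $\GM(x,p,\gamma)=(x-\Pi(x-\gamma p))/\gamma$. The bilevel local regret is
\[
\Reg(T)=\sum_{t=1}^Tr_t(x_t)^2,\qquad r_t(x):=\|\GM(x,\nabla F_t(x),\gamma)\|.
\]
For $t\ge2$ define
\begin{equation}\label{eq:var}
\begin{gathered}
\nu_t=\sup_{\X}|F_t-F_{t-1}|,\qquad \delta_t=\sup_{\X}\|\nabla F_t-\nabla F_{t-1}\|,\qquad h_t=\sup_{\X}\|y_t^*-y_{t-1}^*\|,\\
V_T=\sum_{t=2}^T\nu_t,\qquad G_T=\sum_{t=2}^T\delta_t^2,\qquad H_{2,T}=\sum_{t=2}^Th_t^2 .
\end{gathered}
\end{equation}
The regret is always $O(T)$, so the main theorem of \cite{JC} is informative only when $H_{2,T}=o(T)$. If $\X=\R^{d_1}$, then $G_T\le4L_FV_T$ (Lemma~\ref{lem:interp}). The gap can be large: when $\nu_t$ and $\delta_t$ are both of order $T^{-1/2}$, we have $V_T\asymp\sqrt T$ and $G_T\asymp1$.

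\subsection{First-Order Estimation of the Hypergradient}

With all derivatives evaluated at $(x,y_t^*(x))$,
\[
\nabla F_t(x)=\nabla_xf_t+\nabla^2_{xy}g_t\,v_t^*(x),\qquad v_t^*(x):=-[\nabla^2_{yy}g_t]^{-1}\nabla_yf_t .
\]
We replace the second derivatives by the finite difference
\[
\Phi_t(x,z,v)=\nabla f_t(x,z)+\lambda\big(\nabla g_t(x,z+v/\lambda)-\nabla g_t(x,z)\big),
\]
whose two blocks are denoted by $\Phi_t^x$ and $\Phi_t^y$. Algorithm~\ref{alg:est} estimates $\nabla F_t(x)$ to tolerance $\theta$, starting from a memory $S=(z,v)$ that it updates in place. If $e^{-\Lambda}$ is the finest tolerance to be used, its constants are
\[
R=\frac{L_{f,0}}{\mu_g},\quad C_1=L_{f,1}+L_{g,2}R(1+R),\quad C_0=C_1+(1+L_{g,1})\Big(2+\frac{C_1}{\mu_g}\Big),\quad\lambda=C_0e^{\Lambda}.
\]

\begin{algorithm}[ht]
\caption{$\Est_t(x,\theta;S)$ with memory $S=(z,v)$}\label{alg:est}
\begin{algorithmic}[1]
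\STATE \textbf{while} $\|\nabla_yg_t(x,z)\|>\mu_g\theta/C_0$ \textbf{do} $z\leftarrow z-\nabla_yg_t(x,z)/L_{g,1}$
\STATE \textbf{while} $\|\Phi_t^y(x,z,v)\|>\mu_g\theta/C_0$ \textbf{do} $v\leftarrow v-\Phi_t^y(x,z,v)/L_{g,1}$
\STATE \textbf{return} $\Phi_t^x(x,z,v)$
\end{algorithmic}
\end{algorithm}

\section{A Multi-Precision Algorithm for Online Bilevel Optimization}\label{sec:upper}

This section presents the algorithm and its guarantees. The proofs are in Appendix~\ref{app:upper}.

\subsection{Multi-precision Fully First-order Online Bilevel Optimizer (MF$^2$OBO)}

The parameters are an integer $q\ge1$ and a real number $\Lambda\ge1$. The method has three components.

\textbf{Precision schedule.} A fresh hypergradient of accuracy $\epsilon$ costs about $\log(1/\epsilon)$ queries, while overlooking a gradient of size $\epsilon$ costs only $\epsilon^2$ per round. We therefore use high precision rarely. Let $J\ge0$ be the least integer with $q2^J\ge\Lambda$, and define the decreasing sequence
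\begin{equation}\label{eq:schedule}
\epsilon_j=\exp(-q2^{j/2})\quad(0\le j<J),\qquad\epsilon_J=e^{-\Lambda}.
\end{equation}
Round $t$ uses precision $\epsilon_{j(t)}$, where $j(t)$ is the largest $j\le J$ such that $2^j$ divides $t-1$.

\textbf{A scout with a step allowance.} Descent is performed by an auxiliary point $w$, the scout. It moves only when its estimated gradient mapping is at least four times the tolerance, so every move decreases $F_t$. A move costs one token, and $q$ tokens arrive per round. Unused tokens are saved, up to a cap, for the rounds of high precision.

\textbf{Conservative switching.} The played point is replaced only by a scouted point that is certified to be six times closer to stationarity. This prevents errors from compounding over the rounds of low precision.

\begin{algorithm}[ht]
\caption{MF$^2$OBO}\label{alg:main}
\textbf{Input}: $x_1$, $z_1$, $q$, $\Lambda$, $\gamma$, and $\theta_0=\max\{1,(1+\kappa_g)L_{f,0}\}$
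\begin{algorithmic}[1]
\STATE $w\leftarrow x_1$, \ $S_x\leftarrow(z_1,0)$, \ $S_w\leftarrow(z_1,0)$, \ $B\leftarrow q2^J$
\FOR{$t=1$ to $T$}
\STATE play $x_t$ and obtain access to $\nabla f_t,\nabla g_t$
\STATE $\epsilon\leftarrow\epsilon_{j(t)}$, \ $B\leftarrow\min\{B+q,q2^J\}$, \ $\theta\leftarrow\theta_0$, \ $c\leftarrow\infty$
\WHILE{$\theta\ge\epsilon$ and $B\ge1$}
\STATE $p\leftarrow\GM(w,\Est_t(w,\theta;S_w),\gamma)$
\STATE \textbf{if} $\|p\|+\theta<c$ \textbf{then} $(c,\bar w,\bar S)\leftarrow(\|p\|+\theta,\,w,\,S_w)$
\IF{$\|p\|\ge4\theta$}
\STATE $w\leftarrow w-\gamma p$, \ $\theta\leftarrow4\theta$, \ $B\leftarrow B-1$ \hfill (a \emph{move} of size $\|p\|$)
\ELSE
\STATE $\theta\leftarrow\theta/2$ \hfill (a \emph{halving})
\ENDIF
\ENDWHILE
\STATE $\hat r\leftarrow\|\GM(x_t,\Est_t(x_t,\epsilon;S_x),\gamma)\|$
\STATE \textbf{if} $\hat r\ge6c+\epsilon$ \textbf{then} $(x_{t+1},S_x)\leftarrow(\bar w,\bar S)$ (a \emph{switch}) \textbf{else} $x_{t+1}\leftarrow x_t$
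\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a1} and~\ref{a2}, let $q\ge1$ be an integer and $1\le\Lambda\le\log(eT)$. Put $\varrho_t=\min\{\nu_t,\delta_t^2\}$ and, with $\log_+(1/0)=\infty$,
\[
\ell_t=1+\min\Big\{\frac{\Lambda}{q},\ \frac{\log_+^2(1/\varrho_t)}{q^2}\Big\}.
\]
Then Algorithm~\ref{alg:main} satisfies
\[
\Reg(T)=O\Big(1+Te^{-2\Lambda}+\frac{V_T}{q}+\sum_{t=2}^T\min\{\ell_t\nu_t,\ \ell_t^2\delta_t^2\}\Big).
\]
It makes $O(qT+T\log(2+H_{2,T}/T))$ gradient queries in total, and $O(q+\Lambda+\log(2+h_t))$ in round $t$.
\end{theorem}

\begin{corollary}\label{cor:main}
Under Assumptions~\ref{a1} and~\ref{a2}, let $H_{2,T}=O(T)$ and $\Lambda=\log(eT)$.
\begin{itemize}
\item[(a)] With $q=1$, Algorithm~\ref{alg:main} makes $O(T)$ gradient queries, and
\[
\Reg(T)=O\big(1+V_T+\min\{V_T\log T,\ G_T\log^2T\}\big).
\]
\item[(b)] The same run has $\Reg(T)=O(1+V_T)$ if there are constants $C_\delta,\eta>0$ such that
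\begin{equation}\label{eq:interp}
\delta_t\le C_\delta\,\nu_t^{1/2+\eta}\qquad\text{for all }t\ge2.
\end{equation}
The hidden constant then also depends on $C_\delta$ and $\eta$, which the algorithm need not know.
\item[(c)] With $q=\lceil\Lambda\rceil$, it makes $O(T\log T)$ gradient queries, and
\[
\Reg(T)=O\big(1+V_T/\log T+\min\{V_T,G_T\}\big).
\]
\end{itemize}
\end{corollary}

\subsection{Discussion on the Regret Bound}

Part (c) strengthens the main theorem of \cite{JC} and the bound of AOBO at the same order of cost. Its query count remains valid when $H_{2,T}$ is polynomial in $T$.

Part (b) removes the logarithm from the cost. When $\X=\R^{d_1}$, condition \eqref{eq:interp} always holds in the borderline case $\eta=0$. It holds with $\eta=1/6$ if the Hessians of the $F_t$ are uniformly Lipschitz (Lemma~\ref{lem:interp}). The condition concerns only $F_t$: the inner solution and the inner Hessian may change by a constant amount in every round.

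\section{A Matching Lower Bound}\label{sec:lower}

This section shows that the trade-off of Theorem~\ref{thm:upper} is optimal. The proofs are in Appendix~\ref{app:lower}.

\subsection{Minimax Regret under a Total Query Budget}

We allow a stronger oracle than MF$^2$OBO uses. After playing $x_t$, an algorithm may query any round $s\le t$ at any $(x,y)\in\X\times\R^{d_2}$. It receives the values and gradients of $f_s$ and $g_s$, and the product of $\nabla^2g_s(x,y)$ with a vector of its choice.

Let $\mathcal P(T,V,G)$ be the set of streams, in any dimensions, such that:
\begin{itemize}
\item the assumptions hold with $L_{f,0}=L_{f,1}=L_{g,2}=M=1$, $\mu_g=1/4$ and $L_{g,1}=4$, and each $g_t$ is twice differentiable;
\item $\X$ lies in the unit ball and $\sup_\X\|y_1^*\|\le1$;
\item $V_T\le V$, $G_T\le G$ and $H_{2,T}\le T$.
\end{itemize}
Take $\gamma=1/(2L_F)\le1/2$. Define $\mathfrak R(T,q,V,G)=\inf\sup_{\mathcal P(T,V,G)}\mathbb E[\Reg(T)]$. The infimum is over randomized algorithms that know $\X$ and all parameters, and make at most $qT$ queries in total.

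\begin{theorem}\label{thm:minimax}
Let $V,G\in[0,T]$, $U=\min\{V,G\}$, $\Lambda=\log(eT/\max\{1,U\})$ and $\ell=1+\Lambda/q$. There is an absolute constant $q_0$ such that, for all $q\ge q_0$,
\[
\mathfrak R(T,q,V,G)=\Theta\Big(1+\frac{\min\{V,\sqrt{TG}\}}{q}+\min\{\ell V,\ell^2G\}\Big)
\]
with absolute constants. Algorithm~\ref{alg:main} attains the upper bound. The lower bound holds for every $q\ge1$, already on streams with $H_{2,T}\le U$.
\end{theorem}

Taking $V=G=1$ gives streams with $V_T,H_{2,T}\le1$ on which the regret is $\Omega(\log T/q)$. This has the following consequence.

\begin{corollary}
An algorithm that guarantees $\mathbb E[\Reg(T)]=O(1+V_T+H_{2,T})$ under Assumptions~\ref{a1} and~\ref{a2} needs $\Omega(T\log T)$ queries in the worst case, even with HVPs.
\end{corollary}

\subsection{Discussion on the Hard Instances}

For $G=T$ the theorem reads $\mathfrak R=\Theta\big(1+V+\frac Vq\log\frac{eT}{\max\{1,V\}}\big)$. In general, its second term is the cost of non-convex descent and is already present in single-level problems. The factor $\ell$ comes from the inner problem. It is the number of rounds for which a small change of $F_t$ can go unnoticed.

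To obtain this factor, we take $f_t$ linear and $g_t$ a random least-squares objective of dimension $O(\Lambda)$, redrawn in every round. Then $F_t$ is a linear function on a short interval, and its slope changes slowly. Learning the sign of the slope takes $\Omega(\Lambda)$ queries, which the budget allows only once in about $\Lambda/q$ rounds. If linear inner drift is allowed, the constraint can be removed.

\begin{proposition}\label{prop:unc}
In the definition of $\mathcal P(T,V,G)$, replace the bounded domain by $\X=\R$. If $q\ge1$ and $\Lambda/q$ exceeds an absolute constant, then the minimax regret is still $\Omega(\min\{\ell V,\ell^2G\})$.
\end{proposition}

\section{Conclusion and Discussion}

Varying the precision from round to round gives a fully first-order OBO method with linear total cost, whose regret does not depend on the inner drift. Its trade-off between regret and queries is minimax optimal on the class considered above, including the logarithms.

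The method is not single-loop, since an individual round may use order $\log T$ queries even when $q=1$. As in \cite{JC}, the condition number is treated as a constant. The analysis uses exact gradients and strongly convex inner problems. Noisy oracles and the sharp dependence on $\kappa_g$ are not addressed here.

\appendix

\section{Preliminary Lemmas}

We collect the facts that do not depend on the algorithm.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{a1} and~\ref{a2}, the following hold on $\X$ for every $t$.
\begin{itemize}
\item[(i)] $y_t^*$ is $\kappa_g$-Lipschitz. The gradient $\nabla F_t$ is $L_F$-Lipschitz, where $L_F\ge L_{f,1}$ depends only on the constants in the assumptions.
\item[(ii)] $\|v_t^*\|\le R$, the map $v_t^*$ is $O(1)$-Lipschitz, and $r_t\le\|\nabla F_t\|\le\theta_0$.
\item[(iii)] $\GM(x,p,\gamma)$ is $1$-Lipschitz in $p$ and satisfies $\langle p,\GM(x,p,\gamma)\rangle\ge\|\GM(x,p,\gamma)\|^2$. The function $r_t$ is $5/(2\gamma)$-Lipschitz.
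\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is \cite[Lemma 2.2]{GW}; see also \cite[Appendix B]{JC}. The norm bounds in (ii) follow from the formulas for $v_t^*$ and $\nabla F_t$ and from $\Pi(x)=x$. Subtracting the linear systems that define $v_t^*(x)$ and $v_t^*(x')$ gives
\[
\mu_g\|v_t^*(x)-v_t^*(x')\|\le(L_{f,1}+RL_{g,2})(1+\kappa_g)\|x-x'\|.
\]
Part (iii) follows from the firm nonexpansiveness of $\Pi$ and from $2+\gamma L_F\le5/2$.
\end{proof}

\begin{lemma}\label{lem:interp}
If $\X=\R^{d_1}$, then $\delta_t^2\le4L_F\nu_t$. If moreover every $\nabla^2F_t$ is $\rho$-Lipschitz, then $\delta_t\le(1+\rho/3)\nu_t^{2/3}$.
\end{lemma}
\begin{proof}
Take a central difference of $F_t-F_{t-1}$ with step $s>0$ in an arbitrary unit direction. Taylor's theorem gives $\delta_t\le\nu_t/s+L_Fs$ in the first case and $\delta_t\le\nu_t/s+\rho s^2/3$ in the second. Optimizing over $s$ gives both claims.
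\end{proof}

For a set $I\subseteq\{2,\dots,T\}$ of consecutive rounds, define
\[
\omega(I)=\Big(8\sum_{u\in I}\min\{|I|\delta_u^2,\ \nu_u/\gamma\}\Big)^{1/2}.
\]
This quantity is monotone under inclusion. We write $(s,t]=\{s+1,\dots,t\}$.

\begin{lemma}\label{lem:transfer}
For all $s<t$ and $x\in\X$, we have $r_t(x)\le3r_s(x)+\omega((s,t])$.
\end{lemma}
\begin{proof}
Let $I=(s,t]$ and $I'=\{u\in I:|I|\delta_u^2\le\nu_u/\gamma\}$. Put $b=\sum_{u\in I'}\delta_u$ and $a=\sum_{u\in I\setminus I'}\nu_u$. By Cauchy--Schwarz, $2b+2\sqrt{a/\gamma}\le\omega(I)$.

Let $\Delta=F_t-F_s$, $p=\Pi(x-\gamma\nabla F_t(x))$, $p'=\Pi(x-\gamma\nabla F_s(x))$ and $D=\|p-p'\|$. Summing the increments of the individual rounds gives $\Delta(p')-\Delta(p)\le2a+bD$. The gradient of $\Delta$ is $2L_F$-Lipschitz, and $\|p'+\sigma(p-p')-x\|\le\gamma r_s(x)+\sigma D$ for $\sigma\in[0,1]$. Integrating along the segment from $p'$ to $p$,
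\[
\langle\nabla\Delta(x),p'-p\rangle\le2a+bD+2L_FD\big(\gamma r_s(x)+D/2\big).
\]
Firm nonexpansiveness gives $D^2\le\gamma\langle\nabla\Delta(x),p'-p\rangle$. Since $2\gamma L_F\le1$, it follows that $D^2\le4\gamma a+2\gamma(b+r_s(x))D$. Hence $D\le2\gamma(b+r_s(x))+2\sqrt{\gamma a}$. Finally, $r_t(x)\le r_s(x)+D/\gamma$.
\end{proof}

\section{Proof of Section~\ref{sec:upper}}\label{app:upper}

Lemmas~\ref{lem:est} and~\ref{lem:cost} bound the number of queries. Lemmas~\ref{lem:descent}--\ref{lem:count} charge each round of large regret either to moves of the scout or to recent variation.

\subsection{Proof of Theorem~\ref{thm:upper}}

The error of a memory $S=(z,v)$ at $x$ is $E_t(x,S)=\|z-y_t^*(x)\|+\|v-v_t^*(x)\|$.

\begin{lemma}\label{lem:est}
Let $\theta\ge e^{-\Lambda}$, and let $E$ be the value of $E_t(x,S)$ when $\Est_t(x,\theta;S)$ is called. The call makes $O(\log(2+E/\theta))$ gradient queries, returns a vector within distance $\theta$ of $\nabla F_t(x)$, and leaves $E_t(x,S)\le\theta$.
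\end{lemma}
\begin{proof}
Write $y^*=y_t^*(x)$, $v^*=v_t^*(x)$ and $\theta'=\theta/C_0\ge1/\lambda$. The Jacobians of $z\mapsto\nabla_yg_t(x,z)$ and $v\mapsto\Phi_t^y(x,z,v)$ are symmetric with spectrum in $[\mu_g,L_{g,1}]$. So each iteration of either loop multiplies the tested norm by at most $1-1/\kappa_g$.

The first loop starts with norm at most $L_{g,1}E$ and ends with $\|z-y^*\|\le\theta'$. For this $z$, write the finite difference as an integral of second derivatives. Each block of $\Phi_t(x,z,v^*)$ then differs from the corresponding block of $(\nabla F_t(x),0)$ by at most
\[
L_{f,1}\theta'+L_{g,2}R(\theta'+R/\lambda)\le C_1\theta'.
\]
Thus the second loop starts with norm at most $L_{g,1}E+C_1\theta'$, which proves the query bound. By strong monotonicity, it ends with $\|v-v^*\|\le(1+C_1/\mu_g)\theta'$. As $\Phi_t^x$ is $L_{g,1}$-Lipschitz in $v$, the output has error at most $(C_1+L_{g,1}(1+C_1/\mu_g))\theta'\le\theta$. The memory has error at most $(2+C_1/\mu_g)\theta'\le\theta$.
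\end{proof}

All calls in Algorithm~\ref{alg:main} have tolerance at least $\epsilon_J=e^{-\Lambda}$. By Lemma~\ref{lem:basic}(iii), the quantities it computes satisfy
\begin{equation}\label{eq:acc}
\big|\|p\|-r_t(w)\big|\le\theta,\qquad|\hat r-r_t(x_t)|\le\epsilon .
\end{equation}

\begin{lemma}\label{lem:cost}
Algorithm~\ref{alg:main} satisfies the query bounds of Theorem~\ref{thm:upper}.
\end{lemma}
\begin{proof}
We first show that $r_t(w)\le10\theta$ at the start of each pass of the while loop. This holds for $\theta=\theta_0$. If a pass with tolerance $\theta$ is a halving, then $r_t(w)\le5\theta=10(\theta/2)$. If it is a move, then $\|p\|\le11\theta$, and Lemma~\ref{lem:basic}(iii) gives $r_t(w-\gamma p)\le10\theta+\frac52\cdot11\theta\le10(4\theta)$. Also, a move requires $4\theta\le\theta_0+\theta$, so $\theta\le2\theta_0$ at all times.

A pass with tolerance $\theta$ displaces $w$ by at most $11\gamma\theta$. Since $y_t^*$ and $v_t^*$ are Lipschitz, it ends with $E_t(w,S_w)=O(\theta)$. By Lemma~\ref{lem:est}, every pass of a round except the first costs $O(1)$ queries. At the end of a round, both memories have error $O(1)$ at their respective points. Passing to round $t$ increases these errors by at most $h_t+2R$, and in round $1$ they are at most $h_1+R$. So the first pass and the computation of $\hat r$ together cost $O(\log(2+h_t)+\log(1/\epsilon_{j(t)}))$.

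Let $n_t$ be the number of moves in round $t$. The final tolerance is at least $\epsilon_{j(t)}/2$, so there are at most $2n_t+\log_2(2\theta_0/\epsilon_{j(t)})$ halvings. Round $t$ therefore costs
\[
O\big(n_t+\log(2+h_t)+\log(1/\epsilon_{j(t)})\big).
\]
The per-round bound follows from $n_t\le q2^J\le q+2\Lambda$. For the total, we have $\sum_tn_t\le q2^J+qT$. Concavity gives $\sum_{t\ge2}\log(2+h_t)\le\sum_{t\ge2}\log(3+h_t^2)\le T\log(3+H_{2,T}/T)$. Finally, since $\Lambda\le T$,
\[
\sum_{t=1}^T\log\frac1{\epsilon_{j(t)}}\le\sum_{j<J}\frac T{2^j}\,q2^{j/2}+\Big(1+\frac T{2^J}\Big)\Lambda=O(qT).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:descent}
The sizes $a_1,a_2,\dots$ of all moves satisfy $\sum_ia_i^2\le\frac2\gamma(2M+V_T)$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:basic} and~\ref{lem:est}, a move of size $a\ge4\theta$ changes $F_t(w)$ by at most $-\gamma a^2+\gamma\theta a+L_F\gamma^2a^2/2\le-\gamma a^2/2$. If $w_t$ is the scout at the start of round $t$, the total decrease is
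\[
\sum_{t=1}^T\big(F_t(w_t)-F_t(w_{t+1})\big)=F_1(w_1)-F_T(w_{T+1})+\sum_{t=2}^T(F_t-F_{t-1})(w_t)\le2M+V_T.\qedhere
\]
\end{proof}

Every round has at least one pass. Let $c_t$ be the final value of $c$ in round $t$.

\begin{lemma}\label{lem:cert}
The values $c_t$ have the following properties.
\begin{itemize}
\item[(i)] Every move in round $t$ has size at least $4c_t/5$.
\item[(ii)] If $c_t>10\epsilon_{j(t)}$, then $B=0$ at the end of round $t$.
\item[(iii)] For all $s<t$, we have $r_t(x_t)\le24c_s+2\omega((s,t])$.
\end{itemize}
\end{lemma}
\begin{proof}
A move has $c_t\le\|p\|+\theta\le\frac54\|p\|$, which is (i). If the loop ends with $B\ge1$, its last pass was a halving with tolerance $\theta<2\epsilon$. Then $c_t<5\theta<10\epsilon$, which proves (ii).

For (iii), if round $u$ makes a switch, then \eqref{eq:acc} gives $r_u(x_{u+1})\le c_u\le r_u(x_u)/6$. Otherwise $r_u(x_{u+1})\le6c_u+2\epsilon\le8c_u$, because $c_u\ge\epsilon$. In either case $r_u(x_{u+1})\le8c_u$.

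Let $\omega=\omega((s,t])$. Let $u_1<\dots<u_k$ be the switching rounds strictly between $s$ and $t$, and put $u_{k+1}=t$ and $\rho_i=r_{u_i}(x_{u_i})$. The played point is constant between switches, so Lemma~\ref{lem:transfer} gives
\[
\rho_1\le3r_s(x_{s+1})+\omega\le24c_s+\omega,\qquad\rho_{i+1}\le3r_{u_i}(x_{u_i+1})+\omega\le\rho_i/2+\omega .
\]
By induction, $\rho_i\le24c_s+2\omega$ for all $i$.
\end{proof}

For $0\le j\le J$ and $k\ge0$, define
\[
I_{j,k}=(1+k2^j,\,1+(k+1)2^j]\cap[T],\qquad I_{j,-1}=\{1\},\qquad I^+_{j,k}=(I_{j,k-1}\cup I_{j,k})\setminus\{1\}.
\]

\begin{lemma}\label{lem:count}
Let $N(\zeta)=\#\{t\ge2:r_t(x_t)>242\zeta\}$. If $\zeta\ge\epsilon_j$, then
\[
N(\zeta)\le\frac1q\,\#\{i:a_i>8\zeta\}+2^j\,\#\{k\ge0:\omega(I^+_{j,k})>\zeta\}.
\]
\end{lemma}
\begin{proof}
The second term accounts for all rounds in blocks $I_{j,k}$ with $\omega(I_{j,k}^+)>\zeta$. Consider any other block that contains a round $t$ with $r_t(x_t)>242\zeta$. By Lemma~\ref{lem:cert}(iii), $c_s>10\zeta$ for all $s\in I_{j,k-1}$. The last round of $I_{j,k-1}$ is $1+k2^j$, and its precision is at most $\epsilon_j\le\zeta$. By Lemma~\ref{lem:cert}(ii), it ends with $B=0$.

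At least $q2^j$ moves were therefore made during $I_{j,k-1}$. Indeed, if $B=q2^J$ at some time in that block, as happens for $k=0$, then at least $q2^J$ tokens were spent afterwards. Otherwise $q2^j$ tokens arrived during the block and none was discarded. By Lemma~\ref{lem:cert}(i), each of these moves has size greater than $8\zeta$. We charge the at most $2^j$ rounds of $I_{j,k}$ to these moves. Distinct blocks are charged to distinct moves, which gives the first term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The query bounds are Lemma~\ref{lem:cost}. For the regret, we have $r_1(x_1)\le\theta_0$ and
\[
\sum_{t\ge2}r_t(x_t)^2=242^2\int_0^\infty2\zeta N(\zeta)\,d\zeta .
\]
Put $\epsilon_{-1}=\infty$. Use $N\le T$ on $(0,\epsilon_J)$, and Lemma~\ref{lem:count} with index $j$ on $[\epsilon_j,\epsilon_{j-1})$. This gives
\begin{equation}\label{eq:cake}
\int_0^\infty2\zeta N(\zeta)\,d\zeta\le Te^{-2\Lambda}+\frac1{64q}\sum_ia_i^2+\sum_{j=0}^J2^j\sum_{k\ge0}\min\{\omega(I^+_{j,k})^2,\epsilon_{j-1}^2\}.
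\end{equation}
The middle term is $O((1+V_T)/q)$ by Lemma~\ref{lem:descent}. For fixed $j$, each set $I^+_{j,k}$ has at most $2^{j+1}$ elements, and each round lies in at most two of them. The function $\min\{\cdot,\epsilon_{j-1}^2\}$ is subadditive. Hence the last term of \eqref{eq:cake} is $O(\sum_{t\ge2}\Sigma_t)$, where
\[
\Sigma_t=\sum_{j=0}^J2^j\min\{2^j\delta_t^2,\ \nu_t,\ \epsilon_{j-1}^2\}.
\]
If $\varrho_t=0$, then $\Sigma_t=0$. Otherwise let $i$ be the least index with $\epsilon_i\le\varrho_t$, or $i=J$ if there is none. When $i\ge1$, Eq.~\eqref{eq:schedule} gives $q2^{(i-1)/2}<\log(1/\varrho_t)$, and the definition of $J$ gives $q2^{i-1}<\Lambda$. So $2^i\le2\ell_t$ in all cases. The terms with $j\le i$ sum to at most
\[
2\min\{2^i\nu_t,4^i\delta_t^2\}\le8\min\{\ell_t\nu_t,\ell_t^2\delta_t^2\}.
\]
For $i<j\le J$ we have $\epsilon_{j-1}\le\varrho_t$. These terms sum to at most $\varrho_t\sum_{j\ge1}2^j\exp(-2^{(j-1)/2})=O(\varrho_t)$. As $\ell_t\ge1$, we conclude that $\Sigma_t=O(\min\{\ell_t\nu_t,\ell_t^2\delta_t^2\})$.
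\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

We have $Te^{-2\Lambda}\le1$ and $\ell_t\le1+\Lambda/q$, which gives (a) and (c). For (b), note that $\min\{\ell_t\nu_t,\ell_t^2\delta_t^2\}\le\ell_t^2\varrho_t$. If $\varrho_t\ge1$, then $\ell_t=1$ and this is at most $\nu_t$. If $0<\varrho_t<1$, then for a constant $C_\eta$,
\[
\ell_t^2\varrho_t\le\big(1+\log^2(1/\varrho_t)\big)^2\varrho_t\le C_\eta\,\varrho_t^{1/(1+2\eta)}\le C_\eta\,\delta_t^{2/(1+2\eta)}=O(\nu_t)
\]
by \eqref{eq:interp}. Summing over $t$ proves (b). \qed

\section{Proof of Section~\ref{sec:lower}}\label{app:lower}

We first show that a random linear system hides a small scalar from $\Omega(\Lambda)$ adaptive queries. We then reduce a total budget to a budget per block, and construct the hard streams. All constants in this appendix are absolute.

\subsection{Hiding a Scalar in a Linear System}

Let $\Lambda$ exceed a large absolute constant, and set
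\[
d=\lceil16\Lambda\rceil,\qquad n=\lfloor\Lambda/200\rfloor,\qquad\tau=e^{-\Lambda},\qquad\sigma_0^2=\frac1{144d}.
\]
Let $W$ and $Z$ be independent $d\times d$ GOE matrices. That is, they are symmetric with independent centered Gaussian entries on and above the diagonal, of variance $\sigma_0^2$ off the diagonal and $2\sigma_0^2$ on it. By \cite[Theorem II.11]{DS}, $\PP(\|W\|>1/4)\le2e^{-d/4}$, and likewise for $Z$. Fix a unit vector $\mathbf e$ and put
\[
A=I+W,\qquad u=A^{-1}\mathbf e,\qquad\xi=u^\top Zu,\qquad\mathcal N=\{\|W\|\le\tfrac14,\ \|Z\|\le\tfrac14\}.
\]
Let $P_\alpha$ be the law of $(W,Z)$ conditioned on $\mathcal N\cap\{|\xi-\alpha|\le\tau\}$.

A \emph{probe} at $s\in\R^d$ returns $(Ws,Zs)$. Consider a procedure that makes at most $n$ adaptive probes. By fixing its random seed, orthogonalizing and adding probes, we may assume that it is deterministic and probes orthonormal vectors $s_1,\dots,s_n$. Let $\mathcal S_k=\operatorname{span}(s_1,\dots,s_k)$.

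Under the unconditioned law, given the first $k$ answers, the compressions of $W$ and $Z$ to $\mathcal S_k^\perp$ are independent GOE matrices with the same entry variances. This follows by induction. In an orthonormal basis of $\mathcal S_k^\perp$ that starts with $s_{k+1}$, the compressions are GOE by orthogonal invariance. The next answer reveals only their first rows and columns, which are independent of the other entries. The same argument with $W$ fixed shows that, given $W$ and all answers, the compression of $Z$ to $\mathcal S_n^\perp$ is GOE.

\begin{lemma}\label{lem:dist}
Let $\mathcal E=\{\|W\|\le\frac14,\ \dist(u,\mathcal S_n)\ge\frac45\,30^{-n}\}$. Then $\PP(\{\|W\|\le\frac14\}\setminus\mathcal E)\le ne^{-2\Lambda}$.
\end{lemma}
\begin{proof}
For $0\le k<n$, the space $\mathcal K_k=\operatorname{span}(\mathbf e,\mathcal S_{k+1},W\mathcal S_k)$ is determined by the first $k$ answers. Its dimension is at most $2n\le d/4$. Given those answers, the projection of $Ws_{k+1}$ onto $\mathcal K_k^\perp$ is $N(0,\sigma_0^2I)$ in some dimension $D\ge3d/4$. The Chernoff bound gives
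\[
\PP(\chi_D^2\le D/3)\le(e^{2/3}/3)^{D/2}\le e^{-d/8}\le e^{-2\Lambda}.
\]
So, outside an event of probability at most $ne^{-2\Lambda}$, we have $\dist(As_{k+1},\mathcal K_k)\ge\sigma_0\sqrt d/2=1/24$ for all $k<n$.

Suppose this holds and $\|W\|\le1/4$. Let $b$ and $a$ be the components of $\mathbf e$ and $As_{k+1}$ orthogonal to $A\mathcal S_k$. Since $A\mathcal S_k\subseteq\mathcal K_k$, we have $b\in\mathcal K_k$ and $\dist(a,\mathcal K_k)\ge1/24$. Also $\|a\|\le5/4$. Thus the angle between $a$ and $b$ has sine at least $1/30$, and
\[
\dist(\mathbf e,A\mathcal S_{k+1})=\dist(b,\operatorname{span}a)\ge\|b\|/30=\dist(\mathbf e,A\mathcal S_k)/30.
\]
It follows that $\dist(u,\mathcal S_n)\ge\dist(\mathbf e,A\mathcal S_n)/\|A\|\ge\frac45\,30^{-n}$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $|\alpha|\le e^{-\Lambda/4}$. Then $P_\alpha$ is well defined. For any randomized procedure with at most $n$ probes, the laws of its output under $P_\alpha$ and $P_0$ are within total variation distance $e^{-\Lambda/8}$.
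\end{lemma}
\begin{proof}
Work under the unconditioned law, with the reductions above. The event $\mathcal E$ is determined by $W$ and the answers. Given these, $\xi$ equals a known number plus $u_\perp^\top Zu_\perp$, where $u_\perp$ is the projection of $u$ onto $\mathcal S_n^\perp$. So $\xi$ is conditionally Gaussian, and on $\mathcal E$ its variance is
\[
2\sigma_0^2\|u_\perp\|^4\ge30^{-4n}/(200d).
\]
A Gaussian density of variance $\sigma^2$ is $1/(4\sigma^2)$-Lipschitz. On $\mathcal E$, the conditional probabilities of $\{|\xi-\alpha|\le\tau\}$ and $\{|\xi|\le\tau\}$ therefore differ by at most $100d\,30^{4n}\tau|\alpha|$.

For an event $\mathcal O$ determined by the answers, let $\pi_\alpha(\mathcal O)=\PP(\mathcal O\cap\mathcal N\cap\{|\xi-\alpha|\le\tau\})$. Write $\pi_\alpha$ for its value at the sure event. Lemma~\ref{lem:dist} gives $\PP(\mathcal E\triangle\mathcal N)\le(n+2)e^{-2\Lambda}$, and we have $30^{4n}\le e^{0.07\Lambda}$. Hence
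\[
|\pi_\alpha(\mathcal O)-\pi_0(\mathcal O)|\le\tau\big(100d\,e^{-0.18\Lambda}+2(n+2)e^{-\Lambda}\big)\le\tau e^{-\Lambda/8}/6 .
\]
Given $W$ with $\|W\|\le1/4$, the variable $\xi$ is a centered Gaussian of variance at most $1$. Thus
\[
\pi_0\ge0.48\,\tau(1-2e^{-d/4})-2e^{-d/4}\ge\tau/3.
\]
It follows that $\pi_\alpha>0$ and
\[
\Big|\frac{\pi_\alpha(\mathcal O)}{\pi_\alpha}-\frac{\pi_0(\mathcal O)}{\pi_0}\Big|\le\frac{|\pi_\alpha(\mathcal O)-\pi_0(\mathcal O)|+|\pi_\alpha-\pi_0|}{\pi_0}\le e^{-\Lambda/8}.\qedhere
\]
\end{proof}

\subsection{From a Total Budget to Blocks}

Let $m\le T$ be a positive multiple of $4$. Split the first rounds into $K=\lfloor T/m\rfloor\ge T/(2m)$ blocks of length $m$. If $t$ is the $i$th round of a block, put $\phi_t=\min\{i,m-i\}/m$. Put $\phi_t=0$ in the leftover rounds. Then $\phi_t$ vanishes at the end of each block and changes by at most $1/m$ per round. Call a round \emph{central} if $\phi_t\ge1/4$. Each block has at least $m/2$ central rounds.

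Fix an algorithm with at most $qT$ queries. Its \emph{$k$th truncation} follows it until it is about to exceed $8qm$ queries during block $k$. From then on the truncation plays $0$ and makes no queries.

\begin{lemma}\label{lem:block}
Draw a random stream. For each $k$, let $\mathcal B_k$ be a condition on the stream and the decisions played in block $k$. Suppose that it holds with probability at least $3/8$ for the $k$th truncation. Then, for the algorithm itself, the expected number of $k$ for which $\mathcal B_k$ holds is at least $T/(16m)$.
\end{lemma}
\begin{proof}
On every run, at most $T/(8m)\le K/4$ blocks contain more than $8qm$ queries. In any other block $k$, the algorithm agrees with its $k$th truncation. So the expected number is at least $3K/8-K/4\ge T/(16m)$.
\end{proof}

Each random stream below is drawn before the game and lies in the stated class with probability one. A lower bound on the average regret therefore also holds for some fixed stream.

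\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{lemma}\label{lem:lowA}
For $q\ge1$, the minimax regret is $\Omega(1+\min\{\ell V,\ell^2G\})$, even on streams with $H_{2,T}\le U$.
\end{lemma}
\begin{proof}
All streams in this proof have $\X=[-\varepsilon,\varepsilon]$ and $F_t(x)=b_tx$ with $|b_t|\le\varepsilon\le1$. Since $\gamma\le1$,
\begin{equation}\label{eq:wrong}
b_tx_t\ge0\quad\Longrightarrow\quad r_t(x_t)=|b_t|.
\end{equation}

\emph{Step 1: bounded $\ell$.} Let $g_t=y^2/2$ and $f_t=b_tx$. With $\varepsilon=1$ and all $b_t$ equal to one random sign, the first round has expected regret at least $1/2$. So we may assume $U>0$. Next take $\varepsilon^2=U/(4T)$ and independent uniform $b_t\in\{\pm\varepsilon\}$. Then $V_T,G_T\le U$, and the expected regret is at least $U/8$. This proves the lemma when $\Lambda/q$ is at most any fixed constant.

\emph{Step 2: construction.} Now let $\Lambda/q$, and hence $\Lambda$, be large. Put
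\begin{equation}\label{eq:params}
m=4\Big\lfloor\frac n{256q}\Big\rfloor,\qquad\varepsilon^2=\frac{\min\{mV,m^2G\}}{4T},\qquad\beta=\varepsilon e^{\Lambda/4}.
\end{equation}
Then $4\le m\le\Lambda\le T$, $m=\Theta(\ell)$ and $64qm\le n$. Moreover $\varepsilon^2\le\Lambda^2U/(4T)\le\Lambda^2e^{-\Lambda}$, so $\beta^2\le\Lambda^2e^{-\Lambda/2}\le1$.

Draw an independent uniform sign $\sigma_k$ for each block. For $t$ in block $k$, let $\alpha_t=\sigma_k\phi_te^{-\Lambda/4}$, and let $\alpha_t=0$ in the leftover rounds. Given the signs, draw $(W_t,Z_t)\sim P_{\alpha_t}$ independently, and define $A_t,u_t,\xi_t$ as before. For $y\in\R^{2d}$ set
\[
D_t=\begin{pmatrix}A_t&0\\-Z_t&A_t\end{pmatrix},\qquad g_t(x,y)=\frac12\Big\|D_ty-\beta x\binom{\mathbf e}{0}\Big\|^2,\qquad f_t(x,y)=\Big\langle\binom0{\mathbf e},y\Big\rangle .
\]
Since $\|D_t-I\|\le1/2$, the function $g_t$ is $1/4$-strongly convex in $y$ and jointly $4$-smooth, with a constant Hessian. Its minimizer is $y_t^*(x)=\beta x\,(u_t,A_t^{-1}Z_tu_t)$, of norm at most $2\beta\varepsilon\le1$. Hence $b_t=\beta\xi_t$, and
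\[
|b_t-\beta\alpha_t|\le\beta\tau=\varepsilon e^{-3\Lambda/4}\le\frac{\varepsilon}{2m},\qquad\text{where }\beta\alpha_t=\sigma_k\phi_t\varepsilon\text{ in block }k.
\]
It follows that $|b_t|\le\varepsilon$, $\delta_t\le2\varepsilon/m$ and $\nu_t\le2\varepsilon^2/m$. By \eqref{eq:params}, $V_T\le V$ and $G_T\le G$. Also
\[
H_{2,T}\le16T\beta^2\varepsilon^2\le4\Lambda^4e^{-\Lambda/2}U\le U.
\]

\emph{Step 3: regret.} Let $\mathcal B_k$ be the condition that $\sigma_kx_t\ge0$ in at least half of the central rounds of block $k$. Central rounds have $\sigma_kb_t\ge\varepsilon/8$. By \eqref{eq:wrong}, $\mathcal B_k$ forces regret at least $m\varepsilon^2/256$ in that block.

A query to round $t$ can be answered with two products by $D_t$ and two by $D_t^\top$, hence with eight probes of $(W_t,Z_t)$. Up to the end of block $k$, the $k$th truncation thus makes at most $64qm\le n$ probes of each pair in that block. Condition on $\sigma_k$ and on all earlier blocks. Replace the laws $P_{\alpha_t}$ in block $k$ by $P_0$, one round at a time. In each replacement the other pairs are independent of $(W_t,Z_t)$ and can be regarded as part of the random seed. By Lemma~\ref{lem:hide}, the probability of $\mathcal B_k$ changes in total by at most $me^{-\Lambda/8}\le1/8$.

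After all replacements, the decisions in the block are independent of $\sigma_k$. For any such decisions, at least one sign satisfies $\mathcal B_k$, so $\mathcal B_k$ has probability at least $1/2$. Its probability before the replacements is therefore at least $3/8$. Lemma~\ref{lem:block} gives expected regret $\Omega(T\varepsilon^2)=\Omega(\min\{\ell V,\ell^2G\})$.
\end{proof}

The remaining term rests on the following known result.

\begin{lemma}[Lemmas 3, 5 and 6 in \cite{CDHS}]\label{lem:carmon}
There is an absolute constant $\hat L\ge1$ with the following property. For each integer $N\ge1$, there is a random smooth function $\hat f(x)=\varphi(x)+\|x\|^2/10$, on a Euclidean space of dimension depending only on $N$, such that $\|\nabla\varphi\|\le23\sqrt N$ and $\nabla\hat f$ is $\hat L$-Lipschitz. For every randomized algorithm that queries values and derivatives of $\hat f$, with probability at least $1/2$ its first $N$ query points all satisfy $\|\nabla\hat f\|>1/2$.
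\end{lemma}

\begin{lemma}\label{lem:lowB}
For $q\ge1$, the minimax regret is $\Omega(\min\{V,\sqrt{TG}\}/q)$, even on streams with $H_{2,T}=0$.
\end{lemma}
\begin{proof}
Let $V'=\min\{V,\sqrt{TG}\}\le T$. By the first-round bound in Lemma~\ref{lem:lowA}, we may assume $V'\ge5$. Put $m=4\lceil T/(4V')\rceil$, so that $T/V'\le m\le5T/V'\le T$. Let $N=\lceil9qm\rceil$ and $\rho=115\sqrt N$. On the unit ball $\X$ define
\[
\psi(x)=\frac{\hat f(\rho x)-\hat f(0)}{\hat L\rho^2},\qquad\text{so that}\qquad\nabla\psi(x)=\frac1{\hat L}\Big(\frac x5+\frac{\nabla\varphi(\rho x)}\rho\Big).
\]
As $\|\nabla\varphi\|/\rho\le1/5$, the function $\psi$ is $1$-Lipschitz, $1$-smooth and bounded by $1$ in absolute value on $\X$. For $x\in\X$ and $s\in[0,1]$,
\[
\|x-s\nabla\psi(x)\|\le\Big(1-\frac{s}{5\hat L}\Big)+\frac{s}{5\hat L}=1.
\]

Draw independent copies $\psi_k$. Set $f_t(x,y)=\phi_t\psi_k(x)$ in block $k$, $f_t=0$ in the leftover rounds, and $g_t=y^2/2$. Then $\nu_t,\delta_t\le1/m$, so $V_T\le V'\le V$ and $G_T\le V'^2/T\le G$. By the last display the projection is inactive, and $r_t(x)=\phi_t\|\nabla\psi_k(x)\|$.

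Count the decisions of the $k$th truncation in block $k$ as additional queries to $\psi_k$. There are at most $8qm+m\le N$ queries to $\psi_k$ by the end of the block. By Lemma~\ref{lem:carmon}, with probability at least $1/2$ every central round of the block has $r_t(x_t)\ge1/(8\hat L\rho)$. Lemma~\ref{lem:block} gives expected regret $\Omega(T/N)=\Omega(V'/q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Lemmas~\ref{lem:lowA} and~\ref{lem:lowB} give the lower bound.

For the upper bound, run Algorithm~\ref{alg:main} with $z_1=0$, the stated $\Lambda$, and a budget parameter $q'$. On $\mathcal P(T,V,G)$ it makes at most $q_0q'T$ queries for an absolute constant $q_0$. Take $q'=\lfloor q/q_0\rfloor\ge q/(2q_0)$.

Subtracting the constant $F_t(x_1)$ from each $f_t$ changes neither the run nor the regret. It at most doubles $M$ and leaves $\delta_t$ unchanged. As $\X$ has diameter at most $2$, the new value of $\nu_t$ is at most $2\min\{\nu_t,\delta_t\}$. So the new value of $V_T$ is at most $2\min\{V,\sqrt{TG}\}$. Apply Theorem~\ref{thm:upper} to the shifted stream. Since $\ell_t=O(\ell)$ and $Te^{-2\Lambda}\le1+U\le1+\min\{\ell V,\ell^2G\}$, the claim follows.
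\end{proof}

\subsection{Proof of Proposition~\ref{prop:unc}}

Take $m$ and $\varepsilon$ from \eqref{eq:params}, and independent uniform signs $\sigma_k$. Independently draw GOE matrices $W_t$ conditioned on $\|W_t\|\le1/4$, and let $A_t=I+W_t$ and $u_t=A_t^{-1}\mathbf e$. With $\chi(y)=\max\{0,1-\|y\|^2\}^2$, define in block $k$
\[
g_t(x,y)=\tfrac12y^\top A_ty-\tfrac12\langle\mathbf e,y\rangle,\qquad f_t(x,y)=c_0\phi_t\varepsilon^2\sin\Big(\frac x\varepsilon+\frac{\sigma_k\pi}4\Big)\,\chi\Big(\frac{y-u_t/2}\varepsilon\Big).
\]
The leftover rounds use the same $g_t$ and $f_t=0$. For a small absolute constant $c_0\in(0,1]$, each $f_t$ is $1$-Lipschitz, $1$-smooth and bounded by $1$. We have $y_t^*=u_t/2$ and $\|u_t-\mathbf e\|\le1/3$, so $\|y_t^*\|\le1$ and $H_{2,T}\le T$. Also $\nu_t\le\varepsilon^2/m$ and $\delta_t\le\varepsilon/m$, so $V_T\le V$ and $G_T\le G$.

Let $\mathcal B_k$ be the condition that $\cos^2(x_t/\varepsilon+\sigma_k\pi/4)\ge1/2$ in at least half of the central rounds of block $k$. It forces regret $\Omega(m\varepsilon^2)$ in that block. Run the $k$th truncation with $f_t$ replaced by $0$ throughout block $k$. Its decisions in the block are then independent of $\sigma_k$. Since $\cos^2(a+\pi/4)+\cos^2(a-\pi/4)=1$, the condition $\mathcal B_k$ has probability at least $1/2$ in this run.

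In the same run, each query to a round $t$ of the block needs two probes of $W_t$, one of which is the query point $y$. Apply Lemma~\ref{lem:dist} to each of the $m$ rounds. With probability at least $1-2mne^{-2\Lambda}\ge7/8$, every such point made by the end of the block satisfies
\[
\|y-u_t/2\|\ge\tfrac25\,30^{-n}>\varepsilon .
\]
On this event the true $f_t$ vanishes near each of these points, so the modified and true runs coincide through block $k$. Thus $\mathcal B_k$ has probability at least $3/8$ for the $k$th truncation on the true stream. Lemma~\ref{lem:block} gives expected regret $\Omega(T\varepsilon^2)=\Omega(\min\{\ell V,\ell^2G\})$. \qed

\end{document}
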